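\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{que}[thm]{Question}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{obs}[thm]{Observation}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{exm}{Example}
\newenvironment{prf}[1]{\noindent{\bf Proof #1:}\\}{\hfill$\blacksquare$\par\medskip}

\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Constant-Factor Approximations for Reducing the\\ Spectral Radius of a Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
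\maketitle

\begin{abstract}
We study how cheaply one can delete vertices, or edges, from a weighted graph so that its spectral radius falls to a prescribed threshold. This is a standard formulation of vaccination and quarantine in network epidemiology. The algorithms in the literature lose a logarithmic factor in the cost and also overshoot the threshold. We give deterministic polynomial time algorithms which meet the threshold exactly, at $4+\eps$ times the optimal cost for vertices and $12+\eps$ times the optimal cost for edges. The weights, the costs and the threshold are arbitrary. For vertices, no ratio below $2$ is possible under the Unique Games Conjecture. Our main tool is the supermodularity of conditional variance in Gaussian free fields, due to Mahalanabis and \v{S}tefankovi\v{c}, which we use to generate cutting planes.
\end{abstract}

\section{Introduction}

In several models of contagion on a graph, an outbreak dies out quickly once the spectral radius of the adjacency matrix is below the ratio of the recovery rate to the infection rate~\citep{WCWF03,GMT05}. Vaccinating an individual deletes a vertex, and suspending a contact deletes an edge. We want to find a cheap set of such interventions which brings the spectral radius down to a given threshold. We allow the cost to be approximate, but we treat the threshold as a hard constraint, since it is the hypothesis under which the outbreak is known to die out. The rest of this section fixes notation, poses the problem, lists the results and compares them with earlier work.

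\subsection{Notations}

Vectors are written in bold lowercase, $\ve_v$ is a standard basis vector, and $M^t$ is the transpose of $M$. The submatrix of $M$ with rows in $U$ and columns in $U'$ is $M[U,U']$, and $\overline{S}$ is the complement of $S$. Between vectors or matrices, $\leq$ is meant entry by entry. For a symmetric $M$ we write $M\succeq 0$ if $M$ is positive semidefinite and $M\succ 0$ if it is positive definite. The spectral radius of $M$ is $\rho(M)$. Recall that $0\leq K\leq K'$ implies $\rho(K)\leq\rho(K')$.

A \emph{Z-matrix} is a square matrix, not necessarily symmetric, with no positive entry off the diagonal. We call a Z-matrix \emph{stable} if it has a non-negative inverse, i.e., if it is a non-singular M-matrix. The empty matrix counts as stable. We need the following standard properties.

\begin{fact}[see, e.g., Chapter~6 of~\citealp{BP94}]
\label{f:m}
Let $H$ be a Z-matrix.
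\begin{enumerate}
\item[(a)] If $H=I-K$ with $K\geq0$, then $H$ is stable iff $\rho(K)<1$. If $H$ is symmetric, then $H$ is stable iff $H\succ0$.
\item[(b)] If $H$ is stable, then so are its principal submatrices. So is every Z-matrix $H'\geq H$, and $H'^{-1}\leq H^{-1}$.
\item[(c)] If $H[U,U]$ is stable, then $H$ is stable iff the Schur complement of $H[U,U]$ in $H$ is stable.
\item[(d)] If $H$ is stable, then its diagonal is positive and $H^{-1}[u,v]$ is the total weight of the walks $u=v_0,v_1,\dots,v_l=v$, where $l\geq0$ and $v_{j-1}\neq v_j$. The weight of such a walk is
$$\prod_{j=1}^{l}\big(-H[v_{j-1},v_j]\big)\Big/\prod_{j=0}^{l}H[v_j,v_j].$$
\end{enumerate}
\end{fact}

\subsection{Definitions and Problem Statement}

A weighted graph on $n$ vertices is given by a symmetric matrix $A\geq0$ with rational entries. Its edges are the pairs $e=\{u,v\}$ of distinct vertices with $a_e=A[u,v]>0$. We treat two problems together, and call the objects that may be deleted \emph{items}.
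\begin{itemize}
\item In the \emph{vertex problem} the set $\cI$ of items is the vertex set. For a vertex $v$ we put $B_v=\ve_v\ve_v^t$.
\item In the \emph{edge problem} $\cI$ is the edge set, and $A$ has zero diagonal. For an edge $e=\{u,v\}$ we put $B_e=a_e(\ve_u\ve_v^t+\ve_v\ve_u^t)$, so that $A=\sum_eB_e$.
\end{itemize}
Item $i$ has an integer cost $c_i\geq0$, written in binary, and $c(S)=\sum_{i\in S}c_i$. For $S\subseteq\cI$, let $A_S$ be the matrix obtained from $A$ by zeroing the rows and columns of the vertices in $S$, or the entries of the edges in $S$. For a rational threshold $\tau>0$, the set $S$ is \emph{feasible} if $\rho(A_S)\leq\tau$. The least cost of a feasible set is denoted $\OPT$. Note that $\cI$ is feasible, and that supersets of feasible sets are feasible.

\begin{que}[cover version]
\label{q:cover}
Can a feasible set of cost $O(\OPT)$ be found in polynomial time?
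\end{que}

\begin{que}[budget version]
\label{q:budget}
For a budget $k$, can one find in polynomial time a set $S$ of cost $O(k)$ with $\rho(A_S)\leq\min_{c(S')\leq k}\rho(A_{S'})$?
\end{que}

The spectral radii involved can be very close to each other and to $\tau$. However, polynomially many bits always separate them.

\begin{lem}
\label{l:gap}
Let $Q$ be a common denominator of the entries of $A$, and let $R=2Q(1+n\max_{u,v}A[u,v])$. Any two distinct numbers in $\{1\}\cup\{\rho(A_S)\mid S\subseteq\cI\}$ differ by at least $R^{-n^2}$.
\end{lem}

\begin{prf}{of Lemma~\ref{l:gap}}
The two numbers are eigenvalues of matrices $P,P'$, each equal to $I$ or to some $A_S$. Hence $Q$ times their difference is a non-zero eigenvalue of the symmetric integer matrix $Q(P\otimes I-I\otimes P')$. This matrix has order $n^2$ and norm at most $R$. Up to sign, the product of its non-zero eigenvalues is a coefficient of its characteristic polynomial, and so has absolute value at least $1$. Each of them therefore has absolute value at least $R^{1-n^2}$. Since $Q\leq R$, the claim follows.
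\end{prf}

\subsection{Summary of Contributions}

We answer both questions affirmatively, for vertices and for edges. The steps are as follows.

\begin{itemize}
\item We attach a Gaussian field to a graph whose items have been partially deleted, or \emph{damped}. When the damping can barely be reduced, supermodularity of the variance gives a linear inequality which holds for all feasible sets (Section~\ref{sec:super}, Lemma~\ref{l:cut}).

\item Any damping can be rounded to a set of deletions, at a cost which is read off from the covariance matrix of the field (Section~\ref{sec:round}, Lemmas~\ref{l:round} and~\ref{l:roundgraph}).

\item The cover version has a deterministic polynomial time approximation algorithm with ratio $4+\eps$ for vertices and $12+\eps$ for edges. The output satisfies $\rho(A_S)\leq\tau$ exactly (Section~\ref{sec:main}, Theorem~\ref{t:main}).

\item The same factors apply to the budget version. We also obtain ratio $4+\eps$ for the cheapest set of leaders which gives a consensus network a prescribed convergence rate (Section~\ref{sec:main}, Corollaries~\ref{c:budget} and~\ref{c:leader}).
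\end{itemize}

We do not determine the best possible constants. For vertices the lower bound is $2$, assuming the Unique Games Conjecture (Observation~\ref{o:hard}).

\subsection{Related Work}

We begin with the problem itself. \citet{VM11} showed that both the vertex and the edge problem are NP-hard, and compared several heuristics. The algorithms of \citet{T10,T12} optimize a score based on the leading eigenvector, which is a proxy for the drop in the spectral radius. Continuous versions, in which rates are tuned and nothing is deleted, can be solved by convex optimization~\citep{P14}.

The closest work is that of \citet{SAPV15}, whose guarantees are the best we know of in the literature. They delete items so as to hit most closed walks of a suitable length. For fixed $\eps>0$ they reach spectral radius $(1+\eps)\tau$, at cost $O(\log^2n)\cdot\OPT$ by a greedy algorithm and at cost $O(\log n)\cdot\OPT$ by a primal-dual one. This leaves open whether a constant ratio is possible without exceeding $\tau$.

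The difficulty lies in meeting the threshold. With slack, one can minimize $\sum_ec_ex_e$ over $\vx\in[0,1]^{\cI}$ under the convex constraint $\rho(\sum_e(1-x_e)B_e)\leq\tau$, and delete the edges with $x_e\geq\eps$. This costs at most $\OPT/\eps$ and reaches $\tau/(1-\eps)$. Such a bound is useless when $\eps$ is exponentially small. Nor can one simply aim at a lower threshold, because a graph with many components of spectral radius exactly $\tau$ then becomes much more expensive. To our knowledge, not even a polylogarithmic ratio was known for Question~\ref{q:cover}.

A constant ratio is perhaps unexpected. The spectral radius of an unweighted graph lies between the largest average degree of a subgraph and the maximum degree. Vertex deletion for the first parameter is hard to approximate within a logarithmic factor~\citep{CCK25}. Vertex deletion for the second contains the dominating set problem on regular graphs.

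Our starting point is the work of \citet{MS12} on a different problem, that of choosing which variables of a Gaussian free field to observe so as to predict the others. They proved that the conditional variance of each variable is supermodular in the observed set, and deduced a logarithmic ratio for a greedy covering algorithm. Related statements appear in \citet{FG13} for traces of functions of M-matrices, and in \citet{MGS13} for the variance of the sum of all variables. We need the property for non-negative linear combinations of the variables, and for deleted edges as well as observed vertices. We prove this form using walk sums~\citep{MJW06}. What is new is the way it is used. The spectral radius is not supermodular, and $\tau I-A$ is in general not a precision matrix. We apply supermodularity to a sequence of auxiliary fields, and extract inequalities from it in place of greedy steps.

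The other ingredients also have precedents. Running the ellipsoid method until a rounding step succeeds goes back to \citet{CFLP00}. Our rounding fixes one coordinate at a time, as in pipage rounding~\citep{AS04}. It follows the sequential sampler for determinantal point processes (see, e.g., \citealp{Pou20}), except that our ``probabilities'' may exceed $1$. Identities for expected inverses under such processes, akin to~\eqref{e:mix} below, are used by \citet{AG18} and \citet{DKM20}.

Finally, \citet{CHBP18} and \citet{ZWLZ21} study the deletion of rows and columns to raise the smallest eigenvalue of a Laplacian. The former give a submodular formulation with an instance-dependent guarantee, and the latter give a hardness proof and heuristics. Corollary~\ref{c:leader} applies to the cover version of that problem.

\section{Damped Graphs and Supermodularity}
\label{sec:super}

We first record what cannot be achieved.

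\begin{obs}
\label{o:hard}
Assume the Unique Games Conjecture. Then it is NP-hard to approximate the vertex problem within $2-\eps$, for any fixed $\eps>0$. If $A$ is allowed to be non-symmetric, it is NP-hard to approximate the deletion of vertices, or of arcs, within any constant.
\end{obs}

\begin{prf}{of Observation~\ref{o:hard}}
Take an unweighted graph and $\tau=1/2$. An undirected graph has spectral radius at most $1/2$ iff it has no edge. Thus the feasible sets are the vertex covers, and the first claim follows from \citet{KR08}. A directed graph has spectral radius at most $1/2$ iff it is acyclic. The second claim follows from the hardness of feedback arc set~\citep{GHMRC11}, which reduces to feedback vertex set by passing to the line digraph.
\end{prf}

Dividing $A$ by $\tau$, we assume from now on that $\tau=1$. Then $S$ is feasible iff $I-A_S\succeq0$.

A set function $F$ is \emph{supermodular} if $F(X)-F(X\cup\{x\})\geq F(Y)-F(Y\cup\{x\})$ whenever $X\subseteq Y$ and $x\notin Y$. Our objective does not have this property.

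\begin{exm}
Let the graph consist of two disjoint edges of unit weight. Deleting one edge, or one of its endpoints, leaves the spectral radius at $1$. The same deletion lowers it from $1$ to $0$ if the other edge has already been removed.
\end{exm}

We therefore pass to a Gaussian field, obtained by weakening every item until the graph is below the threshold.

\begin{dfn}
\label{d:damp}
Let $\vw$ be a positive vector indexed by the items, with all $w_e\leq1/4$ in the edge problem, and let $W=\sum_iw_iB_i$. We call $\vw$ a \emph{damping} if $I-A+W\succ0$. For a damping we define
$$\Lambda=I-A+2W,\qquad\Sigma=\Lambda^{-1}.$$
For a vertex $v$ in the vertex problem, and for an edge $e=\{u,v\}$ in the edge problem, we put
\begin{equation}
\label{e:gamma}
\gamma_v=\Sigma[v,v],\qquad\gamma_e=1+(1-2w_e)\,a_e\,\Sigma[u,v].
\end{equation}
The \emph{load} of item $i$ is $p_i=2w_i\gamma_i$.
\end{dfn}

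Both $I-A+W$ and $\Lambda$ are symmetric Z-matrices, and $W\geq0$. Hence $\Lambda$ is stable by Fact~\ref{f:m}(a,b). It is the precision matrix of a Gaussian vector $\mathbf{X}$, which is a Gaussian free field up to a scaling of the variables. The load $p_i$ will act as the probability of deleting $i$.

We now state the form of supermodularity that we need. An \emph{arc} is an ordered pair of distinct vertices. Fix $\vb\geq0$, and let $X$ be either a set of vertices or a set of arcs. Let $\Sigma_X[u,v]$ be the total weight, in the sense of Fact~\ref{f:m}(d) for $\Lambda$, of the walks from $u$ to $v$ which avoid $X$. Put
$$\vg^X=\Sigma_X\vb,\qquad F(X)=\vb^t\vg^X.$$
By Fact~\ref{f:m}(b,d), these quantities have the following meaning.
\begin{itemize}
\item If $X$ consists of vertices, then $\Sigma_X$ is $\Lambda[\overline{X},\overline{X}]^{-1}$ padded with zeros. Thus $F(X)$ is the variance of $\vb^t\mathbf{X}$ after the variables in $X$ are observed.
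\item If $X$ consists of arcs, then $\Sigma_X$ is the inverse of the matrix obtained from $\Lambda$ by zeroing the entries in $X$.
\end{itemize}

\begin{lem}
\label{l:super}
Let $\vf=\Sigma\vb$. The function $F$ and every coordinate of $\vg^X$ are non-negative, non-increasing and supermodular in $X$. In particular $0\leq\vg^X\leq\vf$, and
\begin{equation}
\label{e:subadd}
F(\emptyset)-F(X)~\leq~\sum_{x\in X}\big(F(\emptyset)-F(\{x\})\big).
\end{equation}
For a vertex $v$ we have
\begin{equation}
\label{e:onevertex}
F(\emptyset)-F(\{v\})=f_v^2/\Sigma[v,v].
\end{equation}
In the edge problem, for an arc $\alpha=(u,v)$ of an edge $e=\{u,v\}$ we have
\begin{equation}
\label{e:onearc}
F(\emptyset)-F(\{\alpha\})=(1-2w_e)\,a_ef_uf_v/\gamma_e,\qquad g^{\{\alpha\}}_v=f_v/\gamma_e.
\end{equation}
\end{lem}

For sets of vertices and $\vb=\ve_v$, the supermodularity is the result of \citet{MS12}. The proof of Lemma~\ref{l:super} is postponed to the end of the section. We will apply the lemma when $I-A+W$ is nearly singular, in the following sense.

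\begin{dfn}
Let $0<\eta<1$. A damping is \emph{$\eta$-tight} if there is a vector $\vf$, called a \emph{witness}, with
\begin{equation}
\label{e:tight}
\vf\geq0,\qquad\sum_vf_v=1,\qquad0~\leq~(I-A+W)\vf~\leq~\eta W\vf.
\end{equation}
\end{dfn}

Condition~\eqref{e:tight} is a linear program in $\vf$, so it can be tested in polynomial time. A damping which is not tight can be reduced.

\begin{lem}
\label{l:step}
If the damping $\vw$ is not $\eta$-tight and $(1-\eta)\vw\leq\vw'\leq\vw$, then $\vw'$ is a damping.
\end{lem}

\begin{prf}{of Lemma~\ref{l:step}}
Suppose not. By continuity there is a point $\vw''$ on the segment from $\vw$ to $\vw'$ at which $N=I-A+W''$ is positive semidefinite and singular. Since $N$ is a Z-matrix, replacing the entries of a vector by their absolute values does not increase the quadratic form of $N$. Hence $N$ has a kernel vector $\vf\geq0$, which we scale to have sum $1$. Now $(I-A+W)\vf=(W-W'')\vf$ and $0\leq W-W''\leq\eta W$. So $\vf$ is a witness, which is a contradiction.
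\end{prf}

The main result of this section is that a tight damping constrains every feasible set.

\begin{lem}
\label{l:cut}
Let $\kappa=2$ in the vertex problem and $\kappa=3$ in the edge problem. Let $\vw$ be an $\eta$-tight damping with witness $\vf$. Put $q_i=\vf^tB_i\vf\geq0$ and $\Pi=\vf^tW\vf=\sum_iw_iq_i$. Then $\Pi>0$, and every feasible set $S$ satisfies
\begin{equation}
\label{e:cut}
\kappa\sum_{i\in S}\frac{q_i}{\gamma_i}~\geq~(1-\eta)\,\Pi.
\end{equation}
\end{lem}

For vertices, the idea is that observing a feasible set removes about half of the variance of a suitable $\vb^t\mathbf{X}$. By supermodularity, the reductions due to its individual members must add up to at least this much.

\medskip
\begin{prf}{of Lemma~\ref{l:cut}}
Take $\vb=\Lambda\vf$. By~\eqref{e:tight},
\begin{equation}
\label{e:b}
0~\leq~W\vf~\leq~\vb~\leq~(1+\eta)W\vf.
\end{equation}
So Lemma~\ref{l:super} applies, with $\Sigma\vb=\vf$. Multiplying~\eqref{e:b} by $\vf^t$ gives
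\begin{equation}
\label{e:F0}
\Pi~\leq~F(\emptyset)~\leq~(1+\eta)\Pi.
\end{equation}
Since $F(\emptyset)=\vf^t\Lambda\vf>0$, we have $\Pi>0$.

\emph{The vertex problem.} Let $\vg=\vg^S$. This vector vanishes on $S$, and $\Lambda\vg$ agrees with $\vb$ outside $S$. Hence
$$F(S)~=~\vg^t\Lambda\vg~=~\vg^t(I-A_S)\vg+2\,\vg^tW\vg~\geq~2\,\vg^tW\vg,$$
where the inequality is the feasibility of $S$. Here $W$ is a positive diagonal matrix, so
$$F(S)~=~\vb^t\vg~\leq~\tfrac14\vb^tW^{-1}\vb+\vg^tW\vg~\leq~\tfrac14\vb^tW^{-1}\vb+\tfrac12F(S).$$
By~\eqref{e:b} we have $W^{-1}\vb\leq(1+\eta)\vf$, and therefore
$$F(S)~\leq~\tfrac12\vb^tW^{-1}\vb~\leq~\tfrac{1+\eta}{2}F(\emptyset).$$
Combining this with~\eqref{e:subadd}, \eqref{e:onevertex} and~\eqref{e:F0}, we get
$$\sum_{v\in S}\frac{q_v}{\gamma_v}~\geq~F(\emptyset)-F(S)~\geq~\frac{1-\eta}{2}F(\emptyset)~\geq~\frac{1-\eta}{2}\,\Pi.$$

\emph{The edge problem.} Let $X$ consist of both arcs of every edge in $S$. Put $\vg=\vg^X$ and $\Delta=F(\emptyset)-F(X)=\vb^t(\vf-\vg)$. For $e=\{u,v\}$ we have $q_e=2a_ef_uf_v$, so~\eqref{e:subadd} and~\eqref{e:onearc} give
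\begin{equation}
\label{e:e1}
\Delta~\leq~\sum_{e\in S}(1-2w_e)\frac{q_e}{\gamma_e}.
\end{equation}
If $e=\{u,v\}\in S$, then $g_u\leq f_u$ and $g_v\leq f_v/\gamma_e$, by monotonicity and~\eqref{e:onearc}. Thus
\begin{equation}
\label{e:e2}
\vg^tB_e\vg~\leq~q_e/\gamma_e\qquad(e\in S).
\end{equation}
Since $W\geq0$, $\vf-\vg\geq0$ and $W\vf\leq\vb$, we also have
\begin{equation}
\label{e:e3}
\vg^tW\vg~=~\Pi-2(W\vf)^t(\vf-\vg)+(\vf-\vg)^tW(\vf-\vg)~\geq~\Pi-2\Delta.
\end{equation}
Zeroing the entries of $\Lambda$ in $X$ produces the matrix
$$\Lambda'~=~I-\sum_{e\notin S}(1-2w_e)B_e~=~(I-A_S)+2W-2\sum_{e\in S}w_eB_e,$$
and $\Lambda'\vg=\vb$. Using~\eqref{e:F0}, then the feasibility of $S$ together with~\eqref{e:e2} and~\eqref{e:e3}, we obtain
$$(1+\eta)\Pi-\Delta~\geq~F(X)~=~\vg^t\Lambda'\vg~\geq~2\Pi-4\Delta-2\sum_{e\in S}w_e\frac{q_e}{\gamma_e}.$$
Rearranging and applying~\eqref{e:e1} gives
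$$(1-\eta)\Pi~\leq~3\Delta+2\sum_{e\in S}w_e\frac{q_e}{\gamma_e}~\leq~\sum_{e\in S}(3-4w_e)\frac{q_e}{\gamma_e}~\leq~3\sum_{e\in S}\frac{q_e}{\gamma_e},$$
as required.
\end{prf}

It remains to prove supermodularity.

\medskip
\begin{prf}{of Lemma~\ref{l:super}}
For a fixed walk, the indicator that it avoids $X$ is non-increasing in $X$. It is also supermodular, because adding $x$ lowers it exactly when the walk uses $x$ and avoids $X$. The function $F$ and the coordinates of $\vg^X$ are convergent non-negative combinations of these indicators, so they inherit both properties. Inequality~\eqref{e:subadd} follows by adding the elements of $X$ one at a time.

For a vertex $v$, block inversion gives $\Sigma_{\{v\}}=\Sigma-\Sigma\ve_v\ve_v^t\Sigma/\Sigma[v,v]$, which implies~\eqref{e:onevertex}. For the arc $\alpha=(u,v)$, let $\ell=(1-2w_e)a_e=-\Lambda[u,v]$, so that $\gamma_e=1+\ell\,\Sigma[v,u]$. By the Sherman--Morrison formula,
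$$\Sigma_{\{\alpha\}}=(\Lambda+\ell\,\ve_u\ve_v^t)^{-1}=\Sigma-\frac{\ell}{\gamma_e}\Sigma\ve_u\ve_v^t\Sigma,
\qquad\text{so}\qquad
\vg^{\{\alpha\}}=\vf-\frac{\ell f_v}{\gamma_e}\Sigma\ve_u.$$
Multiplying the last equation by $\vb^t$ and by $\ve_v^t$ gives the two identities in~\eqref{e:onearc}.
\end{prf}

\section{Approximation Algorithms}

The algorithm takes a fractional solution $\vx\in[0,1]^{\cI}$ and looks for a damping whose loads are within a constant factor of $\vx$. If it finds one, it rounds the damping to a feasible set. Otherwise it reaches a tight damping, and Lemma~\ref{l:cut} separates $\vx$ from all feasible sets. We describe the rounding first.

\subsection{Rounding a Damping}
\label{sec:round}

The following lemma trades diagonal weight for deletions. It does not assume symmetry, which will matter for edges.

\begin{lem}
\label{l:round}
Let $H$ be a stable matrix, let $\vc,\vd\geq0$, all rational, and let $D=\mathrm{diag}(\vd)$. In polynomial time one can find $S\subseteq\{i\mid d_i>0\}$ such that $(H-D)[\overline{S},\overline{S}]$ is stable and
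\begin{equation}
\label{e:round}
c(S)~\leq~\sum_ic_i\,d_i\,H^{-1}[i,i].
\end{equation}
\end{lem}

\begin{prf}{of Lemma~\ref{l:round}}
We use induction on the number of positive entries of $\vd$. If there are none, take $S=\emptyset$. Otherwise fix $i$ with $d_i>0$. Let $G=H^{-1}$, let $H_0$ be $H$ without row and column $i$, and let $G_0$ be $H_0^{-1}$ padded with zeros. By Fact~\ref{f:m}(b,c), $H_0$ is stable and its Schur complement in $H$ is a number $s>0$. Block inversion gives
$$G=G_0+\frac{1}{s}Y,$$
where $Y\geq0$, $Y[i,i]=1$, and $Y$ does not depend on $H[i,i]$. Put $p=d_iG[i,i]=d_i/s$, and for a matrix $M$ let $\Phi(M)=\sum_{j\neq i}c_jd_jM[j,j]$. The right side of~\eqref{e:round} equals $c_ip+\Phi(G)$.

One option is to put $i$ in $S$ and continue with $H_0$. By induction this costs at most $c_i+\Phi(G_0)$. If $p\geq1$ we are done, since $G_0\leq G$.

If $p<1$ there is a second option. In $H_1=H-d_i\ve_i\ve_i^t$, the Schur complement of $H_0$ is $s-d_i=(1-p)s>0$. So $H_1$ is stable, with inverse $G_1=G_0+Y/((1-p)s)$. We may keep $i$, set $d_i$ to $0$ and continue with $H_1$, which leaves $H-D$ unchanged. By induction this costs at most $\Phi(G_1)$. Now
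\begin{equation}
\label{e:mix}
G=p\,G_0+(1-p)\,G_1,
\end{equation}
and hence
$$p\big(c_i+\Phi(G_0)\big)+(1-p)\,\Phi(G_1)~=~c_ip+\Phi(G).$$
The option with the smaller bound therefore satisfies~\eqref{e:round}, and we follow only that option. Every matrix encountered is a principal submatrix of $H$ with some of the $d_i$ subtracted from its diagonal, so the running time is polynomial.
\end{prf}

\begin{lem}
\label{l:roundgraph}
Let $m=1$ in the vertex problem and $m=2$ in the edge problem. Given a rational damping and $0<\delta\leq1/4$, one can find in polynomial time a set $S\subseteq\cI$ with
$$\rho(A_S)<1+4\delta\qquad\text{and}\qquad c(S)~\leq~m\sum_{i:\,w_i>\delta}c_ip_i.$$
\end{lem}

\begin{prf}{of Lemma~\ref{l:roundgraph}}
\emph{The vertex problem.} Apply Lemma~\ref{l:round} to $H=\Lambda$, with $d_v=2w_v$ if $w_v>\delta$ and $d_v=0$ otherwise. The cost bound is~\eqref{e:round}. The matrix $H-D$ is $I-A$ plus a diagonal matrix with entries at most $2\delta$, and it is positive definite on $\overline{S}$. Hence $\rho(A_S)<1+2\delta$.

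\emph{The edge problem.} Write $z_e=1-2w_e\geq1/2$. We build a Z-matrix $H$ indexed by the vertices together with the two arcs of each edge. Its block on the vertices is $I$. For an arc $\alpha=(u,v)$ of the edge $e$, set
$$H[\alpha,\alpha]=1/z_e,\qquad H[u,\alpha]=-a_e,\qquad H[\alpha,v]=-1.$$
All other entries are zero. The Schur complement of the arc block is $I-\sum_ez_eB_e=\Lambda$, so $H$ is stable by Fact~\ref{f:m}(c). Block inversion gives
$$H^{-1}[\alpha,\alpha]~=~z_e+z_e^2\,a_e\,\Sigma[v,u]~=~z_e\gamma_e.$$
Give $\alpha$ the cost $c_e$. If $w_e>\delta$, put $d_\alpha=1/z_e-1$, so that $d_\alpha H^{-1}[\alpha,\alpha]=2w_e\gamma_e=p_e$. Set all other entries of $\vd$ to zero. Lemma~\ref{l:round} returns a set $X$ of arcs of cost at most $2\sum_{e:\,w_e>\delta}c_ep_e$. Let $S$ be the set of edges with at least one arc in $X$. Then $c(S)\leq c(X)$.

The matrix $(H-D)[\overline{X},\overline{X}]$ is stable, and hence so is the Schur complement of its arc block. This complement is $I-A'$ for a matrix $A'\geq0$, so $\rho(A')<1$. For an arc $(u,v)\notin X$ of an edge $e$, the entry $A'[u,v]$ equals $a_e$ if $w_e>\delta$, and equals $z_ea_e\geq(1-2\delta)a_e$ otherwise. Therefore $(1-2\delta)A_S\leq A'$, and $\rho(A_S)<1/(1-2\delta)\leq1+4\delta$.
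\end{prf}

\subsection{Finding a Damping or a Cutting Plane}
\label{sec:main}

Let $\eta\leq1/6$ be the reciprocal of a positive integer. With $R$, $\kappa$ and $m$ as in Lemmas~\ref{l:gap}, \ref{l:cut} and~\ref{l:roundgraph}, put
$$\beta=\frac{2\kappa}{(1-\eta)^3},\qquad\delta=\frac{R^{-n^2}}{4}.$$
The following procedure takes as input a rational vector $\vx\in[0,1]^{\cI}$.

\begin{enumerate}
\item Let $S_0=\{i\mid m\beta x_i\geq1\}$. If $S_0=\cI$, return $S_0$. Otherwise remove the items in $S_0$. In the steps below, $A$, the items and the dampings refer to the remaining graph.

\item In the vertex problem, set every $w_v=R/\eta$. In the edge problem, set every $w_e=1/4$ and test whether $I-\frac34A\succ0$. If the test fails, find $\vf\geq0$ with $\sum_vf_v=1$ and $A\vf\geq\frac43\vf$. Then return the following inequality in the variables $\xi_e$:
\begin{equation}
\label{e:cut0}
\sum_e(\vf^tB_e\vf)\,\xi_e~\geq~\tfrac14\,\vf^tA\vf.
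\end{equation}

\item If $\vw$ is $\eta$-tight, find a witness. In the notation of Lemma~\ref{l:cut}, return the inequality
\begin{equation}
\label{e:cut1}
\kappa\sum_i\frac{q_i}{\gamma_i}\,\xi_i~\geq~(1-\eta)\,\Pi.
\end{equation}

\item If some item $i$ has $w_i>\delta$ and $p_i>\beta x_i$, multiply $w_i$ by $1-\eta$ for one such item and go to Step~3.

\item Apply Lemma~\ref{l:roundgraph} to obtain a set $S_1$, and return $S_0\cup S_1$.
\end{enumerate}

\begin{lem}
\label{l:proc}
The procedure runs in time polynomial in $1/\eta$ and in the lengths of the instance and of $\vx$. It returns one of the following:
\begin{itemize}
\item a feasible set of cost at most $m\beta\,\vc^t\vx$, or
\item a linear inequality which is violated by $\vx$ and satisfied by the indicator vector of every feasible set. Its length is bounded by a polynomial in $1/\eta$ and the length of the instance, independently of $\vx$.
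\end{itemize}
\end{lem}

\begin{prf}{of Lemma~\ref{l:proc}}
By the choice of $S_0$ we have $c(S_0)\leq m\beta\sum_{i\in S_0}c_ix_i$. This settles the case $S_0=\cI$. If $S$ is feasible for the original graph, then $S\setminus S_0$ is feasible for the remaining graph. So it suffices to check that the returned inequalities are valid for the remaining graph. All remaining items have $x_i<1/(m\beta)$.

Suppose the procedure stops in Step~2. Then $\rho(A)\geq4/3$, so a Perron vector meets the conditions on $\vf$, and a rational solution can be found by linear programming. We have $\vf^tA\vf\geq\frac43\vf^t\vf>0$. For a feasible $S$,
$$\sum_{e\in S}\vf^tB_e\vf~=~\vf^tA\vf-\vf^tA_S\vf~\geq~\vf^tA\vf-\vf^t\vf~\geq~\tfrac14\vf^tA\vf.$$
Thus~\eqref{e:cut0} is valid. It is violated by $\vx$, because every remaining $x_e$ is less than $1/4$.

Otherwise, we claim that each time Step~3 is entered,
\begin{equation}
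\label{e:inv}
\vw\text{ is a damping}\qquad\text{and}\qquad p_i\geq(1-\eta)\beta x_i\ \text{ for all }i.
\end{equation}
Consider the first time. In the vertex problem $w_v>\rho(A)$, so $\vw$ is a damping. Fact~\ref{f:m}(d) gives $\Sigma[v,v]\geq1/\Lambda[v,v]$, and hence $p_v\geq2w_v/(1+2w_v)\geq1-\eta$, while $\beta x_v<1$. In the edge problem $\vw$ is a damping because the test in Step~2 succeeded, and $p_e=\gamma_e/2\geq1/2>\beta x_e$.

Now suppose Step~4 reduces $w_i$. The old damping was not $\eta$-tight, so the new vector is a damping by Lemma~\ref{l:step}. No entry of $\Lambda$ increases, so by Fact~\ref{f:m}(b) no entry of $\Sigma$ decreases. By~\eqref{e:gamma}, no $\gamma_j$ decreases either. Thus $p_j$ does not decrease for $j\neq i$. The new $p_i$ is at least $1-\eta$ times the old one, which exceeded $\beta x_i$. This proves~\eqref{e:inv}.

Suppose the procedure stops in Step~3. Inequality~\eqref{e:cut1} is valid by Lemma~\ref{l:cut}. By~\eqref{e:inv} and the choice of $\beta$,
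$$\frac{\kappa x_i}{\gamma_i}~\leq~\frac{2\kappa w_i}{(1-\eta)\beta}~=~(1-\eta)^2w_i.$$
So the left side of~\eqref{e:cut1} at $\vx$ is at most $(1-\eta)^2\Pi$. Since $\Pi>0$, the inequality is violated.

Suppose the procedure reaches Step~5. Every item with $w_i>\delta$ then has $p_i\leq\beta x_i$. Hence $c(S_1)\leq m\beta\sum_{i\notin S_0}c_ix_i$, and the total cost is at most $m\beta\,\vc^t\vx$. After $S_0\cup S_1$ is deleted from the original graph, the spectral radius is less than $1+4\delta=1+R^{-n^2}$. By Lemma~\ref{l:gap} it is at most $1$, so the set is feasible.

Finally we bound the running time. Each $w_i$ starts at no more than $R/\eta$ and is reduced only while it exceeds $\delta$. So it is reduced at most
$$1+\frac1\eta\ln\frac{R}{\eta\delta}$$
times, which is polynomial. Every $w_i$ equals its initial value times a power of $1-\eta$ with at most this exponent. Consequently $W$, $\Sigma$ and the linear programs in Steps~2 and~3 have polynomial length, independently of $\vx$. The same then holds for the computed vectors $\vf$ and for the returned inequalities.
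\end{prf}

Note that $\delta$ affects only the running time, through $\ln(1/\delta)$, and has no effect on the cost. This is why the threshold can be met exactly. We can now answer Question~\ref{q:cover}.

\begin{thm}
\label{t:main}
There is a deterministic algorithm which, given a weighted graph, costs, a threshold $\tau>0$ and $0<\eps\leq1$, outputs a set $S$ with $\rho(A_S)\leq\tau$ and
$$c(S)~\leq~\begin{cases}(4+\eps)\,\OPT&\text{in the vertex problem,}\\(12+\eps)\,\OPT&\text{in the edge problem.}\end{cases}$$
Its running time is polynomial in the length of the input and in $1/\eps$.
\end{thm}

For unit costs, any $\eps<1/|\cI|$ gives the ratios $4$ and $12$, because costs are integers.

\medskip
\begin{prf}{of Theorem~\ref{t:main}}
Take $\eta=1/\lceil72/\eps\rceil$. Since $(1-\eta)^{-3}\leq1+6\eta$, we have $m\beta\leq2m\kappa+\eps$, where $2m\kappa$ is $4$ for vertices and $12$ for edges.

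We use the ellipsoid method in the following form (Theorem~6.4.1 of~\citealp{GLS88}). Suppose a polyhedron is defined by rational inequalities of length at most $\varphi$ and is given by a separation oracle. Then one can find a point in it, or conclude that it is empty, in oracle time polynomial in $\varphi$ and the dimension.

For an integer $C\geq0$, let $P_C$ be the set of points $\vx\in[0,1]^{\cI}$ which satisfy $\vc^t\vx\leq C$ and every inequality that the procedure can return. By Lemma~\ref{l:proc}, these inequalities have polynomial length, and $P_C$ is non-empty whenever $C\geq\OPT$.

Run the ellipsoid method on $P_C$. If a query point violates the box constraints or the cost constraint, answer with that constraint. Otherwise run the procedure on the query point. If it returns an inequality, use that as the answer, and if it returns a set, stop. All answers given are valid answers of a separation oracle for $P_C$. Should the method output a point of $P_C$, we run the procedure on that point, and it must return a set. Thus in polynomial time we either \emph{succeed}, finding a feasible set of cost at most $m\beta C$, or learn that $P_C$ is empty and hence $C<\OPT$.

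Now perform a binary search. We maintain integers $C_0<C_1$ with $C_0<\OPT$, together with a feasible set of cost at most $m\beta C_1$. We start from $C_0=-1$, $C_1=c(\cI)$ and the set $\cI$. The midpoint replaces $C_1$ if we succeed there, and replaces $C_0$ otherwise. At the end $C_1=C_0+1\leq\OPT$, so the set in hand costs at most $m\beta\,\OPT$.
\end{prf}

The answer to Question~\ref{q:budget} follows by searching over the threshold.

\begin{cor}
\label{c:budget}
Let $r=4+\eps$ in the vertex problem and $r=12+\eps$ in the edge problem. Given a budget $k\geq0$, one can find a set $S$ with $c(S)\leq rk$ and $\rho(A_S)\leq\min_{c(S')\leq k}\rho(A_{S'})$, in time polynomial in the length of the input and in $1/\eps$.
\end{cor}

\begin{prf}{of Corollary~\ref{c:budget}}
Let $\rho^*$ be the minimum, and let $R$ be as in Lemma~\ref{l:gap} for the input matrix. We maintain numbers $\tau_0<\tau_1$ with $\tau_0\leq\rho^*$, together with a set $S$ such that $c(S)\leq rk$ and $\rho(A_S)\leq\tau_1$. Initially $\tau_0=0$, $\tau_1=R$ and $S=\emptyset$.

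Apply Theorem~\ref{t:main} with $\tau=(\tau_0+\tau_1)/2$. If the output costs at most $rk$, it replaces $S$ and $\tau$ replaces $\tau_1$. Otherwise no set of cost at most $k$ is feasible for $\tau$, so $\tau<\rho^*$ and $\tau$ replaces $\tau_0$. After $O(n^2\log R)$ rounds we have $\rho(A_S)<\rho^*+R^{-n^2}$. Lemma~\ref{l:gap} then gives $\rho(A_S)\leq\rho^*$.
\end{prf}

Since the vertex problem permits a non-zero diagonal, it covers every symmetric Z-matrix $L$. When $L$ is a graph Laplacian and $S$ is a set of leaders, the smallest eigenvalue of $L[\overline{S},\overline{S}]$ is the rate at which the followers converge to the leaders.

\begin{cor}
\label{c:leader}
Given a rational symmetric Z-matrix $L$, a rational $\mu$, and costs on the indices, the cheapest set $S$ with $L[\overline{S},\overline{S}]-\mu I\succeq0$ can be approximated within a factor $4+\eps$, in time polynomial in the length of the input and in $1/\eps$.
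\end{cor}

\begin{prf}{of Corollary~\ref{c:leader}}
Let $\tau=1+\max_v|L[v,v]-\mu|$ and $A=(\tau+\mu)I-L$. Then $A$ is symmetric and non-negative, and $L[\overline{S},\overline{S}]-\mu I\succeq0$ iff $\rho(A_S)\leq\tau$. Now apply Theorem~\ref{t:main}.
\end{prf}

\end{document}
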